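# Learning Automata on Infinite Words without Equivalence Queries, and the Limits of the Loop Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loop index of an automaton on a word $uv^\omega$ is the moment at which its run becomes periodic. Michaliszyn and Otop showed that loop-index queries, together with membership and equivalence queries, suffice to learn deterministic Büchi automata in polynomial time. We determine what these queries reveal: for strongly connected automata, it is exactly the transition structure up to a covering by permutations.

This has two opposite consequences. First, loop-index queries can replace equivalence queries. Given a bound on the number of states, we learn every strongly connected Moore machine or limit-average automaton exactly, in deterministic polynomial time and with no counterexamples. Without the loop index, this task takes exponential time. Second, unless P = NP, loop-index, membership and equivalence queries together do not suffice to learn Rabin or Streett automata in polynomial time, even with arbitrary deterministic hypotheses of polynomial size. A similar bound holds for Muller automata. All three classes become learnable if the teacher also reveals the length of the loop.

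## 1 Introduction

Active learning builds an automaton by questioning a teacher. In Angluin's model [1], a membership query is an experiment on the target, while an equivalence query asks for a word on which a hypothesis fails. A black-box system can answer only the first kind. Experiments alone are not enough, as a small strongly connected automaton can hide a combination lock that takes exponentially many of them to open [13].

To learn automata on infinite words, Michaliszyn and Otop [10, 12] added a third query, which asks when the run on $uv^\omega$ enters its final cycle. They obtained a polynomial-time algorithm for deterministic Büchi automata. Two issues remained in [10]. Its black-box scenario offers no way to answer equivalence queries, so the learner never knows that it is done. Moreover, Rabin, Streett and Muller automata were left open. We address both issues.

**Our framework.** We use the queries of [10]. From each loop-index answer we need a single bit: whether the state reached on $u$ comes back after some number of repetitions of $v$. This is less than a test for equality of states. For instance, if all letters permute the states, the answer is always positive.

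**Results.** We show that permutations are all that the loop index misses. Two strongly connected automata have the same loop indices if and only if they *cover* a common automaton (Corollary 12). The three main results are as follows.

1. *Equivalence queries can be dropped* (Theorem 11). Given a bound on the number of states, a strongly connected Moore machine or limit-average automaton can be identified in deterministic polynomial time from experiments and loop indices. The returned automaton has the least possible number of states. The Moore case includes Büchi, parity, Rabin and Streett automata whose acceptance marks can be observed.
2. *The framework does not extend to Rabin, Streett and Muller automata*, unless P = NP (Theorem 15). No compressed representation of the acceptance condition changes this.
3. *Coverings are the only obstacle* (Theorem 17). These three classes are learnable in polynomial time if the target is counter-free, or if the teacher also gives the length of the final cycle.

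**Paper organization.** Sections 2–4 contain the definitions, earlier work and the learning problems. Section 5 develops a test for coverings, and Section 6 turns it into an algorithm. Section 7 treats Rabin, Streett and Muller conditions.

## 2 Preliminaries

**Automata and runs.** All automata $\mathcal A=(\Sigma,Q,q_0,\delta)$ are deterministic and complete. We write $q\cdot w$ for the state reached from $q$ on $w$, and $\mathcal A[w]$ for $q_0\cdot w$. A nonempty word $v$ is a *cycle at* $q$ if $q\cdot v=q$. A state $q$ is *$v$-periodic* if $q\cdot v^k=q$ for some $k\ge1$. Note that $v$ acts injectively on the $v$-periodic states.

An automaton is *counter-free* if $q\cdot v=q$ whenever $q$ is $v$-periodic. It is a *permutation automaton* if each letter permutes $Q$. A *component* is a maximal strongly connected set of states, and it is *bottom* if no transition leaves it.

We consider three kinds of automata.

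- A *Moore machine* has an output in each state. The *behaviour* of $q$ maps each finite word $w$ to the output of $q\cdot w$.
- A *LimAvg-automaton* has rational weights on transitions. Let $\mathrm{wt}(q,w)$ be the total weight of the path from $q$ on $w$. The behaviour of $q$ maps an infinite word $a_1a_2\ldots$ to its *value* $\liminf_i \mathrm{wt}(q,a_1\ldots a_i)/i$.
- An *acceptor* accepts a word depending on the set $Y$ of states visited infinitely often. A *Muller* condition lists the accepting sets. A *Rabin* condition is a list of pairs $(B,F)$, and it accepts $Y$ if some pair has $Y\cap B=\emptyset$ and $Y\cap F\neq\emptyset$. A *Streett* condition is the complement of a Rabin condition. The behaviour of a state is its language.

States are *equivalent* if they have the same behaviour, and automata are equivalent if their initial states are. We call $\mathcal A$ *recurrent* if for every $u$ there is $v$ such that $\mathcal A[uv]$ is equivalent to $q_0$. This depends only on the behaviour of $\mathcal A$. Strongly connected automata are recurrent, and so are automata whose behaviour ignores finite prefixes.

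**The loop index.** A *lasso* is a word $uv^\omega$, given by the pair $(u,v)$. The *configuration* of a run at time $j$ consists of the state after $j$ letters and the remaining infinite word. The *loop index* is the first time whose configuration occurs again. The *loop length* is the distance to that next occurrence.

The state $\mathcal A[u]$ is $v$-periodic if and only if the loop index on $uv^\omega$ is at most $|u|$. The word $v$ is a cycle at $\mathcal A[u]$ if and only if, in addition, the loop length divides $|v|$.

**Example 1.** *The* lock *with secret $s\in\{0,1\}^m$ reads blocks of length $m$. It remembers its position in the block and whether the block has agreed with $s$ so far. The transition completing a block equal to $s$ has weight 1, and all others have weight 0. The lock is strongly connected and has $2m-1$ states.*

*A lasso $uv^\omega$ has at most $|uv|$ factors of length $m$, and its value is 0 unless $s$ is among them. Hence finding $s$ from values alone takes exponential time.*

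*Now let $|x|=|y|=i<m$, where $y$ is not a prefix of $s$. The loop index on $x(0^{m-i}y)^\omega$ exceeds $i$ exactly when $x$ is a prefix of $s$. The loop index thus detects partial progress through the lock.*

## 3 Related work and technical motivations

Minimising deterministic Büchi automata is NP-complete [18], which is an obstacle to learning them in Angluin's style. One response is to learn families of finite-word automata [2] and, where possible, extract a deterministic automaton from them [8]. Another is to construct automata passively from examples [5].

Loop-index queries [10, 12] avoid the obstacle by giving information about a particular target. Related syntactic queries allow LimAvg-automata to be learned in polynomial time and minimised among structurally similar automata [11]. Almost-exact learning of these automata is studied in [9]. All these active learners rely on equivalence queries. Black-box checking [14] replaces such queries by conformance tests, at an exponential cost.

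**Our results in this context**

To our knowledge, Theorem 11 is the first result in the loop-index framework that needs no counterexamples, and Theorem 15 is the first computational hardness result for it.

Hardness of minimisation does not by itself give the latter. Casares [6] reduces graph colouring to the minimisation of Rabin automata, but his automata store the colour of the last letter, so their loop indices disclose the colouring. We also start from colouring, and we hide the colours in a group. We then amplify the gap with a graph product, an idea that goes back to Garey and Johnson [7].

**Other related work**

Rivest and Schapire [16] learn permutation automata without counterexamples by random walks. Our algorithm applies their observation to general automata: once the loop index finds no defect in a hypothesis, what remains unknown is a permutation automaton. We also use their analysis of counterexamples, and we replace random walks by the deterministic ones of [15, 17].

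Bender et al. [4] explore strongly connected graphs with one pebble. A pebble tells apart the states of a covering, which the loop index cannot do.

## 4 Framework

The teacher knows a target $\mathcal T$, and the learner knows $\Sigma$. We consider the following queries.

- A *membership query* returns the output reached on a finite word, the value of a lasso, or whether a lasso is accepted, according to the kind of $\mathcal T$.
- A *loop-index query* returns the loop index of $\mathcal T$ on a lasso.
- An *equivalence query* confirms that a given acceptor is equivalent to $\mathcal T$, or returns a lasso on which they differ.
- A *loop-length query*, used only in Section 7.2, returns the loop length on a lasso.

**Problem 2** (Black-box learning). *Given a bound $n$ on the number of states of a recurrent Moore machine or LimAvg-automaton $\mathcal T$, construct an equivalent automaton using only membership and loop-index queries.*

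**Problem 3** (Learning acceptors). *Construct an automaton equivalent to an acceptor $\mathcal T$ using membership, equivalence and loop-index queries.*

In Problem 3, time is measured in the size of the target and the length of the longest counterexample. The automata that the learner submits or returns are its *hypotheses*. In [10] they never have more states than the target. Our lower bound allows them to be polynomially larger.

## 5 Theory

Let $C$ be a set of states of an automaton $\mathcal H$. A *covering of $C$ in $\mathcal T$* is a family $(X_h)_{h\in C}$ of disjoint nonempty sets of states of $\mathcal T$ with the following property: whenever $h$ and $h\cdot a$ are in $C$, the letter $a$ maps $X_h$ bijectively onto $X_{h\cdot a}$.

We say that $\mathcal T$ *covers* $\mathcal H$ if its states can be partitioned into a covering of all states of $\mathcal H$, with $\mathcal T[\epsilon]\in X_{\mathcal H[\epsilon]}$.

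**Lemma 4.** *If $\mathcal T$ covers $\mathcal H$, then they have the same loop index on every lasso.*

*Proof.* We have $\mathcal T[x]\in X_{\mathcal H[x]}$ for all $x$. So if the configuration of $\mathcal T$ at time $j$ recurs, then so does that of $\mathcal H$.

Conversely, suppose that the configuration of $\mathcal H$ at time $j$ has state $h$ and recurs after reading $c$. The remaining word is then $c^\omega$, and $c$ permutes $X_h$. Hence the configuration of $\mathcal T$ recurs after a power of $c$. □

The rest of this section shows how to find a covering with queries.

### 5.1 Automata based on tests

An *observation* about a state of $\mathcal T$ is its output, the value or acceptance of some $v^\omega$ from it, or whether it is $v$-periodic. A *test* $t$ consists of a word $y$ and an observation. For a word $x$, the result $t(x)$ is that observation made at $\mathcal T[xy]$. It takes one query to compute.

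For a set $E$ of tests, the *row* of $x$ is $(t(x))_{t\in E}$. A *table* is a pair $(R,E)$ such that

- $R$ is a nonempty prefix-closed set of words with distinct rows, and
- for all $r\in R$ and $a\in\Sigma$, some member of $R$ has the row of $ra$.

The second condition is achieved by adding words $ra$ with new rows. Distinct rows come from distinct states, so $|R|$ never exceeds the number of states of $\mathcal T$.

A table defines an automaton $\mathcal H$ with states $R$ and initial state $\epsilon$, in which $r\cdot a$ is the member of $R$ with the row of $ra$. Note that $\mathcal H[r]=r$ for $r\in R$. A *conflict* consists of words $x,x'$ and a test $t$, not necessarily in $E$, such that $\mathcal H[x]=\mathcal H[x']$ and $t(x)\ne t(x')$.

**Lemma 5** (after [16]). *Given a conflict, one can compute in polynomial time a table with a larger $R$. The only new test is $t$ preceded by a suffix of $x$ or $x'$.*

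*Proof.* One of the two words, say $x=a_1\ldots a_m$, satisfies $t(x)\ne t(\mathcal H[x])$. Put $r_i=\mathcal H[a_1\ldots a_i]$. The results $t(r_ia_{i+1}\ldots a_m)$ differ for $i=0$ and $i=m$. Hence for some $i$ and $y=a_{i+2}\ldots a_m$ we have $t(r_ia_{i+1}y)\ne t(r_{i+1}y)$.

Add the test $z\mapsto t(zy)$ to $E$. Previously $r_{i+1}$ was the only member of $R$ with the row of $r_ia_{i+1}$, and now there is none. Add $r_ia_{i+1}$ to $R$ and complete the table. □

### 5.2 Testing for a covering

Fix a table, a component $C$ of $\mathcal H$ that contains a transition, and a state $u\in C$. Recall that $u$ is a word. For $h\in C$, let $\sigma_h$ be a shortest word leading from $u$ to $h$, and let $\tau_h$ be a shortest nonempty word leading from $h$ to $u$.

A *step* is a pair $(h,a)$ with $a\in\Sigma\cup\{\epsilon\}$ and $h,h\cdot a\in C$. It defines a cycle of $\mathcal H$ at $u$:
$$\lambda_{h,a}=\sigma_h\,a\,\tau_{h\cdot a}.$$
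Let $\Lambda$ be the set of these cycles. We also treat $\Lambda$ as an alphabet.

Given a finite set $U\subseteq\Lambda^*$ containing $\epsilon$, we make the following checks for all $w\in U$ and all steps $(h,a)$, where $h'=h\cdot a$:

- **(C1)** $\mathcal T[uw]$ is $\lambda_{h,a}$-periodic;
- **(C2)** $\mathcal T[uw\sigma_ha]$ is $\tau_{h'}\sigma_{h'}$-periodic;
- **(C3)** $uw\sigma_h$ has the same row as $h$.

Every failed check yields a conflict. For (C3), take the words $uw\sigma_h$ and $h$. If (C1) or (C2) fails, we have a word $x$ and a cycle $c$ at $\mathcal H[x]$ such that $\mathcal T[x]$ is not $c$-periodic. Try $j=1,2,\ldots$ until $\mathcal T[xc^j]$ is $c$-periodic, which takes at most as many attempts as $\mathcal T$ has states. Then $x$ and $xc^j$ are in conflict.

Put $X=\{\mathcal T[uw]\mid w\in U\}$ and $X_h=X\cdot\sigma_h$. The checks concern only the states that we have visited, so we need $U$ to leave no state out. We use the following result.

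**Fact 6** ([15]; see also [17]). *In time polynomial in $m$ and $|\Lambda|$, one can compute a prefix-closed set $U_m(\Lambda)\subseteq\Lambda^*$ with the following property. In every permutation automaton over $\Lambda$ with at most $m$ states, if $q$ is reachable from $p$, then some word of $U_m(\Lambda)$ leads from $p$ to $q$.*

In the cited papers, permutation automata are called consistently labelled regular digraphs. For $U_m(\Lambda)$ one can take all prefixes of the logspace-constructible universal traversal sequences for such graphs of sizes up to $m$.

We do not know in advance that $\Lambda$ acts on $\mathcal T$ by permutations. The key point is that injectivity on the visited states is enough.

**Lemma 7.** *Suppose that $\mathcal T$ has at most $m$ states, $U=U_m(\Lambda)$, and (C1) holds. Then $X$ is closed under $\Lambda$.*

*Proof.* By (C1), each $\lambda\in\Lambda$ is injective on $X$. Extend its restriction to $X$ to a permutation of all states of $\mathcal T$. This defines a permutation automaton $\mathcal P$ over $\Lambda$ that agrees with $\mathcal T$ on transitions from $X$.

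Since $U$ is prefix-closed, induction shows that each $w\in U$ leads from $\mathcal T[u]$ to the same state in $\mathcal P$ as in $\mathcal T$. By Fact 6, $X$ is the set of all states reachable from $\mathcal T[u]$ in $\mathcal P$. It is therefore closed in $\mathcal P$, and hence in $\mathcal T$. □

**Lemma 8.** *If $X$ is closed under $\Lambda$ and (C1)–(C3) hold, then $(X_h)_{h\in C}$ is a covering of $C$.*

*Proof.* By (C1) and closure, each $\lambda\in\Lambda$ permutes $X$. The sets $X_h$ are disjoint by (C3).

Consider a step $(h,a)$, and put $h'=h\cdot a$ and $c=\tau_{h'}\sigma_{h'}$. Then
$$X_h\cdot ac=X\cdot\lambda_{h,a}\sigma_{h'}=X_{h'},\qquad X_{h'}\cdot c=X\cdot\lambda_{h',\epsilon}\sigma_{h'}=X_{h'}.$$
So for $p\in X_h\cdot a$, all states $p\cdot c^k$ with $k\geq 1$ lie in $X_{h'}$. By (C2), one of them is $p$. Thus $X_h\cdot a\subseteq X_{h'}$.

The words $\sigma_h$, $\sigma_ha$ and $\sigma_{h'}$ are prefixes of words that permute $X$, so they are injective on $X$. Hence $X_h$, $X_h\cdot a$ and $X_{h'}$ all have $|X|$ elements, and $a$ is a bijection from $X_h$ onto $X_{h'}$. □

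### 5.3 Recovering the weights

Let $\mathcal T$ be a LimAvg-automaton with at most $n$ states, let $C$ be bottom, and let $U=U_{n^2}(\Lambda)$. Individual weights cannot be observed, so we add one more check:

- **(C4)** $uwv^\omega$ and $uv^\omega$ have the same value, for all $w\in U$ and $v\in U\Lambda U$.

A failure is a conflict between $uw$ and $u$. Let $\varphi(v)$ be $|v|$ times the value of $uv^\omega$, and give $C$ the weights
$$\gamma(h,a)=\varphi(\lambda_{h,a})-\varphi(\lambda_{h\cdot a,\epsilon}).$$

**Lemma 9.** *If (C1)–(C4) hold, then each state $h$ of $(C,\gamma)$ is equivalent to every state of $X_h$.*

*Proof.* By Lemmas 7 and 8, $(X_h)$ is a covering. We first show that there is a constant $K$ such that
$$|\mathrm{wt}(p,x)-\mathrm{wt}(p',x)|\le K\quad\text{for all } h\in C,\ p,p'\in X_h,\ x\in\Sigma^*.\tag{1}$$

Let letters act on pairs of states, and give the transition from $(p,p')$ on $a$ the weight $\mathrm{wt}(p,a)-\mathrm{wt}(p',a)$. The words of $\Lambda$ permute $X\times X$, which has at most $n^2$ elements. Fix an orbit $O$ of this action and $s_0\in O$, and put $O_h=O\cdot\sigma_h$. For $h'=h\cdot a$, the word $\tau_{h'}$ is injective on $X_{h'}\times X_{h'}$ and maps both $O_h\cdot a$ and $O_{h'}$ onto $O$. Hence $O_h\cdot a=O_{h'}$.

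By Fact 6, for each $s\in O_h$ we can choose a word $\alpha_s\in U\sigma_h$ leading from $s_0$ to $s$, and a word $\beta_s\in\tau_hU$ leading back. For $a\in\Sigma\cup\{\epsilon\}$, the word $v=\alpha_sa\beta_{s\cdot a}$ belongs to $U\Lambda U$ and is a cycle at both states of $s_0$. Its weight from $s_0$ is $|v|$ times the difference of their values on $v^\omega$, which is 0 by (C4).

Let $\psi(s)$ be the weight of $\alpha_s$ from $s_0$. Taking $a=\epsilon$ shows that $\beta_s$ has weight $-\psi(s)$. Therefore the transition from $s$ on a letter $a$ has weight $\psi(s\cdot a)-\psi(s)$, and path weights telescope. Every pair in $X_h\times X_h$ belongs to $O_h$ for some orbit $O$, so (1) follows.

Now let $\bar\gamma(h,a)$ be the average of $\mathrm{wt}(p,a)$ over $p\in X_h$. Since letters act bijectively, the $\bar\gamma$-weight of a word $x$ from $h$ is the average of $\mathrm{wt}(p,x)$ over $X_h$. By (1), the state $h$ of $(C,\bar\gamma)$ is equivalent to every $p\in X_h$.

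In particular, $\varphi(\lambda)$ is the $\bar\gamma$-weight of $\lambda$ from $u$, for each $\lambda\in\Lambda$. If $b(h)$ is the $\bar\gamma$-weight of $\sigma_h$ from $u$, then $\gamma(h,a)=\bar\gamma(h,a)+b(h)-b(h\cdot a)$. The extra terms telescope, so $\gamma$ and $\bar\gamma$ give the same values. □

## 6 Algorithm

Algorithm 1 solves Problem 2. For Moore machines, $E$ initially contains the test that reads the current output, and the checks are (C1)–(C3). For LimAvg-automata, $E$ is initially empty, and the checks are (C1)–(C4).

**Algorithm 1** Learning without equivalence queries.

```
 1: procedure LEARN(n)
 2:     (R,E) := the initial table
 3:     loop
 4:         C := a bottom component of the automaton of (R,E)
 5:         run the checks on C with U = U_{n²}(Λ)
 6:         if all checks pass then break
 7:         enlarge (R,E) using the conflict found
 8:     A := C with the outputs of its rows, or with the weights γ
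 9:     choose the initial state of A
10:     return MINIMISE(A)
```

### 6.1 The initial state

When the loop ends, Lemmas 7 and 8 give a covering of $C$. Each state $h$ of $\mathcal A$ is equivalent to all states of $X_h$. This follows from (C3) for Moore machines and from Lemma 9 for LimAvg-automata.

Since $C$ is bottom, $\bigcup_h X_h$ is closed under all letters. It contains $\mathcal T[u]$, so by recurrence it contains a state equivalent to $\mathcal T[\epsilon]$. Hence some state of $\mathcal A$ is a correct initial state.

We find it by elimination. While two remaining candidates are inequivalent, compute a word that separates them, ask a membership query, and discard the candidates that disagree with the answer. A correct candidate is never discarded, so all survivors are correct.

Separating words are found in polynomial time in the product of $\mathcal A$ with itself. In the weighted case, two states are inequivalent exactly when their pair reaches a cycle whose two weights differ. This is a negative-cycle problem.

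### 6.2 Minimisation

Moore machines are minimised in the usual way. For LimAvg-automata we first normalise the weights.

**Lemma 10.** *Given a strongly connected LimAvg-automaton $\mathcal A$, one can compute in polynomial time an equivalent LimAvg-automaton with the least possible number of states.*

*Proof.* Call a strongly connected automaton *balanced* if the average weight of outgoing transitions is the same number $g$ at every state. Uniformly random letters define an irreducible Markov chain, so the Poisson equation
$$g+b(q)=\mathrm{avg}_{a\in\Sigma}\big(\mathrm{wt}(q,a)+b(q\cdot a)\big)$$
has a solution $(g,b)$, computable by linear algebra. Adding $b(q\cdot a)-b(q)$ to each weight balances $\mathcal A$ and preserves all values. Then merge the states that produce the same sequence of weights on every word. The result $\mathcal A^*$ is balanced and strongly connected.

Let $\mathcal A'$ be any equivalent automaton, and let $P$ be a reachable bottom component of $\mathcal A^*\times\mathcal A'$. It projects onto all of $\mathcal A^*$ and onto a bottom component of $\mathcal A'$. We may assume that the latter is balanced, with average $g'$.

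Each cycle of $P$ has equal weights in the two automata. So the difference of weights on a transition $(s,a)$ of $P$ is $\psi(s\cdot a)-\psi(s)$ for some function $\psi$, and
$$\mathrm{avg}_a\,\psi(s\cdot a)-\psi(s)=g-g'\quad\text{for all } s\in P.$$
Considering a maximum and a minimum of $\psi$ gives $g=g'$. All successors of a maximum are then maxima, so $\psi$ is constant. Thus states paired in $P$ produce the same sequences of weights. Consequently, distinct states of $\mathcal A^*$ are paired with distinct states of $\mathcal A'$. □

### 6.3 Complexity and correctness

By Lemma 5, the loop runs at most $n$ times. In each round, $\Lambda$ has at most $n(|\Sigma|+1)$ words, each of length at most $2n$. So $U$, the number of checks and the words of any conflict have polynomial size. Each round adds one test, which is either new and of polynomial length or extends an old test by polynomially many letters. All queries therefore have polynomial length. Together with Sections 6.1 and 6.2, this proves the following.

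**Theorem 11.** *Given $n$, a recurrent Moore machine or LimAvg-automaton with at most $n$ states can be learned exactly from membership and loop-index queries alone. The algorithm is deterministic and runs in time polynomial in $n$, $|\Sigma|$ and the bit size of the outputs or weights. It returns an equivalent automaton with the least possible number of states.*

In particular, a recurrent black box with observable outputs can be verified in polynomial time against a Büchi automaton describing forbidden behaviours, with a definite answer. We also obtain a converse of Lemma 4.

**Corollary 12.** *Two strongly connected automata have the same loop index on every lasso if and only if they cover a common automaton.*

*Proof.* One direction is Lemma 4. For the other, run the loop of Algorithm 1 on both automata, with a common bound $n$, no initial tests, and checks (C1)–(C3). It asks only loop-index queries, so both executions end with the same $C$.

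In each automaton, $\bigcup_hX_h$ is closed under letters and hence contains all states. The initial state has the row of $\epsilon$, so by (C3) we have $\epsilon\in C$ and the initial state lies in $X_\epsilon$. Both automata therefore cover $C$. □

**Remark.** Example 1 shows that Theorem 11 needs the loop index. Two further restrictions are also necessary.

- *Recurrence.* Let the lock read a single block and then enter a sink, of weight 1 if the block was $s$ and of weight 0 otherwise. The loop indices do not depend on $s$, and each answer 0 excludes at most one secret.
- *Outputs or weights, rather than acceptance alone.* Let a Büchi automaton store the position in the block and the last letter. A state is accepting if that letter differs from the corresponding letter of $s$. This automaton is strongly connected, its transitions do not depend on $s$, and each lasso is rejected for at most one secret.

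In both cases, learning without equivalence queries takes $2^m-1$ queries in the worst case.

## 7 Extensions

We turn to Problem 3. Weights can be pushed down a covering by averaging, as in Lemma 9. Rabin and Muller conditions may depend on the covering, which the loop index does not show.

### 7.1 Hardness for Rabin, Streett and Muller automata

Fix a constant $d$ and a graph $G$ with vertex set $V$ of size $N$ and at least one edge. For each proper colouring of $G$ we build a target. These targets differ in size, but no query distinguishes them.

**The transition structure.** For $1\le j\le d$ and $v\in V$, the alphabet $\Gamma$ contains an opening *$j$-bracket* $a_{j,v}$, a closing $j$-bracket $\bar a_{j,v}$, and a marker $g_j$. Add idle letters so that $|\Gamma|=2^\ell\le 6dN$, and identify $\Gamma$ with $\{0,1\}^\ell$.

The *buffer* $\mathcal B$ is an automaton over $\{0,1\}$ whose states are the words of length at most $\ell$. It starts empty and appends each input bit, first emptying itself if it is full.

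Let $\kappa\colon V\to\{1,\ldots,\chi\}$ be a proper colouring, with $\chi\le N$. The automaton $\mathcal T_\kappa$ consists of the buffer and $d$ counters modulo $\chi+1$, initially 0. When the buffer completes $a_{j,v}$, counter $j$ increases by $\kappa(v)$. When it completes $\bar a_{j,v}$, counter $j$ decreases by $\kappa(v)$. Nothing else changes the counters.

A state with a full buffer identifies a *move*: a letter of $\Gamma$ together with the counter values before and after it.

**The Rabin condition.** There is a pair $(B,F)$ for each index $j$, edge $e$ and offset $o\in\mathbb Z_{\chi+1}$. The set $F$ consists of the moves on $g_j$. The set $B$ consists of the moves on $g_1,\ldots,g_{j-1}$ and all moves on $j$-brackets, with the following exceptions for $v\in e$:

- moves on $a_{j,v}$ that take counter $j$ from $o$ to $o+\kappa(v)$;
- moves on $\bar a_{j,v}$ that take it from $o+\kappa(v)$ to $o$.

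The numbers $n$ of states and $k$ of pairs satisfy
$$n+k\le 12dN(\chi+1)^d+dN^3\le 13dN^3(\chi+1)^d.\tag{2}$$

**The Muller condition.** For $\mathbf x\in V^d$, put
$$\alpha_{\mathbf x}=a_{1,x_1}\cdots a_{d,x_d},\qquad \beta_{\mathbf x}=\bar a_{d,x_d}\cdots\bar a_{1,x_1},\qquad w_{\mathbf x}=\alpha_{\mathbf x}\beta_{\mathbf x}.$$
Call distinct tuples $\mathbf x,\mathbf y$ *adjacent* if $\{x_i,y_i\}$ is an edge for the first $i$ with $x_i\ne y_i$. For all adjacent $\mathbf x,\mathbf y$ and every counter vector $z$, the condition lists the set of states visited infinitely often when $(w_{\mathbf x}w_{\mathbf y})^\omega$ is read from $z$ with an empty buffer. The list has size $N^{O(d)}$.

**Lemma 13.** *The loop indices of $\mathcal T_\kappa$, its Rabin language $L_R$ and its Muller language $L_M$ do not depend on $\kappa$.*

*Proof.* The automaton $\mathcal T_\kappa$ covers $\mathcal B$, so Lemma 4 settles the loop indices.

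For an edge $e=\{v,v'\}$, the values $o$, $o+\kappa(v)$ and $o+\kappa(v')$ are distinct. Hence the permitted $j$-brackets alternate between opening and closing, and each closing one matches the preceding opening one. Conversely, every such sequence is permitted for a suitable offset. So a word over $\Gamma$ is in $L_R$ exactly when

- some marker occurs infinitely often, and
- for the least such $g_j$, the sequence of $j$-brackets is finite or has a suffix in $(a_{j,v}\bar a_{j,v}+a_{j,v'}\bar a_{j,v'})^\omega$ for some edge $\{v,v'\}$.

For $L_M$, consider the tree of prefixes of two adjacent tuples. Going down to a node $(x_1,\ldots,x_j)$ is labelled $a_{j,x_j}$, and going back up is labelled $\bar a_{j,x_j}$. The map
$$(x_1,\ldots,x_j)\mapsto z+(\kappa(x_1),\ldots,\kappa(x_j),0,\ldots,0)$$
is injective on this tree, because colours are nonzero and differ where the tree branches. It turns the directed edges of the tree into moves. The moves made infinitely often and the states visited infinitely often determine each other. So a word is in $L_M$ exactly when one of its suffixes labels a walk in such a tree that uses every directed edge infinitely often.

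Neither description mentions $\kappa$. □

Next we show that any small deterministic automaton for either language gives a good colouring.

**Lemma 14.** *Let $L$ be $L_R$ or $L_M$. Given an automaton $\mathcal H$ with $M$ states, one can compute in time polynomial in $M$ and $N^d$ either*

*(a) two lassos, exactly one of them in $L$, on which $\mathcal H$ visits the same set of states infinitely often, or*

*(b) a proper colouring of $G$ with at most $\min(N,\,M^{2/d}\ln N+1)$ colours.*

*Proof.* Let $S_0$ be the set of states of $\mathcal H$ reachable by words over $\Gamma$. Fix $\mathbf x\in V^d$. For $i=1,\ldots,d+1$, let $W_i=\{w_{\mathbf x},g_i,\ldots,g_d\}$, and choose a minimal nonempty set $S_i\subseteq S_{i-1}$ closed under $W_i$. This is possible because the sets $W_i$ decrease. By minimality, $S_i$ is strongly connected under $W_i$.

Pick $q_{\mathbf x}\in S_{d+1}$. Then $w_{\mathbf x}^{m_{\mathbf x}}$ is a cycle at $q_{\mathbf x}$ for some $1\le m_{\mathbf x}\le M$. For each $i\le d$, there is also a cycle $c_{\mathbf x,i}\in g_iW_i^*$ at $q_{\mathbf x}$, made of at most $M$ members of $W_i$. Define the *type* of $\mathbf x$ as $(q_{\mathbf x},\,q_{\mathbf x}\cdot\alpha_{\mathbf x})$. There are at most $M^2$ types.

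*Case 1: adjacent tuples $\mathbf x,\mathbf y$ have the same type $(q,p)$.* Both $\alpha_{\mathbf x}$ and $\alpha_{\mathbf y}$ lead from $q$ to $p$. Both $\rho_{\mathbf x}=\beta_{\mathbf x}w_{\mathbf x}^{m_{\mathbf x}-1}$ and $\rho_{\mathbf y}=\beta_{\mathbf y}w_{\mathbf y}^{m_{\mathbf y}-1}$ lead from $p$ to $q$.

Let $i$ be the first index with $x_i\neq y_i$. Put $c=c_{\mathbf x,i}$ if $L=L_R$, and $c=\epsilon$ if $L=L_M$. Take a shortest $u\in\Gamma^*$ with $\mathcal H[u]=q$, and consider
$$u(\alpha_{\mathbf x}\rho_{\mathbf x}\alpha_{\mathbf y}\rho_{\mathbf y}c)^\omega\qquad\text{and}\qquad u(\alpha_{\mathbf x}\rho_{\mathbf y}\alpha_{\mathbf y}\rho_{\mathbf x}c)^\omega.$$
The two cycles consist of the same paths of $\mathcal H$, so they visit the same states.

For $L_R$, the least marker occurring infinitely often is $g_i$ in both words. In the first word, the $i$-brackets are eventually matched and belong to the edge $\{x_i,y_i\}$. In the second, $a_{i,x_i}$ is closed by $\bar a_{i,y_i}$ infinitely often. So only the first word is in $L_R$.

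For $L_M$, the first word ends with a walk through the whole tree of $\mathbf x$ and $\mathbf y$. The second contains $\alpha_{\mathbf x}\beta_{\mathbf y}$ infinitely often, and this factor labels no walk in a tree of prefixes. So only the first word is in $L_M$. In both cases we have (a).

*Case 2: adjacent tuples always have different types.* Put $D=M^{2/d}$. For any nonempty $V'\subseteq V$, some type contains at least $(|V'|/D)^d$ tuples over $V'$. In the tree of prefixes of these tuples, some node has at least $|V'|/D$ children. The vertices labelling these children form an independent set, since otherwise two tuples of this type would be adjacent.

Start with $V'=V$, give this set a new colour, remove it, and repeat. Each round multiplies $|V'|$ by at most $1-1/D$, which gives (b). □

Zuckerman [19] proved that, for every $\varepsilon>0$, approximating the chromatic number within $N^{1-\varepsilon}$ is NP-hard. We use this to obtain the lower bound.

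**Theorem 15.** *Assume P ≠ NP and let $c$ be any constant. No polynomial-time algorithm with membership, equivalence and loop-index queries learns*

*(a) Rabin automata, or Streett automata, with $n$ states and $k$ pairs, using hypotheses with at most $(n+k)^c$ states;*

*(b) Muller automata with $n$ states, using hypotheses with at most $n^c$ states.*

*This holds over a two-letter alphabet, even if hypotheses may carry arbitrary Muller conditions given by Boolean circuits.*

*Proof.* Suppose that such a learner exists. We may assume that $c$ is a positive integer. The Streett case follows from the Rabin case by complementation. Put $d=24c$.

Given $G$, simulate the learner. Answer membership and loop-index queries with the target built from the colouring that gives each vertex its own colour. Apply Lemma 14 to every hypothesis, including the final one. In case (a) of the lemma, the hypothesis is wrong on exactly one of the two lassos, and we return that lasso as a counterexample. In case (b), stop and output the colouring.

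By Lemma 13, all our answers are correct for $\mathcal T_\kappa$, where $\kappa$ is an optimal colouring with $\chi=\chi(G)$ colours. This target has size $N^{O(d)}$. The hypotheses have polynomially many states, so the counterexamples have polynomial length and the simulation takes polynomial time. The learner's final hypothesis would be correct, so case (b) eventually occurs.

By (2), the number $M$ of states of that hypothesis satisfies
$$M^{2/d}\le(13dN^3)^{1/12}(\chi+1)^{2c}=O(N^{1/4}\chi^{2c}).$$
If $\chi\le N^{1/(4c)}$, we use $O(N^{3/4}\log N)$ colours. Otherwise we use at most $N\le N^{1-1/(4c)}\chi$ colours. We have approximated $\chi$ within $O(N^{1-1/(4c)}\log N)$ in polynomial time, contradicting [19]. □

### 7.2 Learning with the loop length

The loop length lets us test whether a word is a cycle, and so it exposes the covering. It then remains to learn an acceptance condition on a known graph. For this we use the algorithm of Angluin, Frazier and Pitt.

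**Fact 16** ([3]). *Horn formulas are learnable in polynomial time from membership and equivalence queries, with Horn formulas as hypotheses. Each membership query is a bitwise conjunction of counterexamples received earlier that falsify the target.*

**Theorem 17.** *Rabin, Streett and Muller automata are learnable in polynomial time from membership, equivalence, loop-index and loop-length queries. The hypotheses are of the same kind as the target and have at most as many states. For counter-free targets, loop-length queries are not needed.*

*Proof.* In both settings, we can test whether a word fixes $\mathcal T[x]$ (Section 2). We maintain a table with automaton $\mathcal H$. Whenever a conflict appears, we apply Lemma 5 and restart the construction below. This happens at most $n$ times, where $n$ is the number of states of $\mathcal T$.

*Computing the coverings.* For each component $C$ containing a transition, use the notation of Section 5.2. We build $U$ by a search, keeping for each $w\in U$ a return word $\bar w$ with $\mathcal T[uw\bar w]=\mathcal T[u]$. Initially $U=\{\epsilon\}$, with the empty return word.

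For $w\in U$ and $\lambda\in\Lambda$, check (C1) and find $1\le j\le n$ such that $\lambda^j$ fixes $\mathcal T[uw]$. For any $w'\in U$, the equality $\mathcal T[uw\lambda]=\mathcal T[uw']$ holds if and only if
$$w\lambda\bar w'\text{ fixes }\mathcal T[u]\quad\text{and}\quad \bar w'w'\text{ fixes }\mathcal T[uw\lambda].$$
If $\mathcal T[uw\lambda]$ is new, add $w\lambda$ to $U$ with return word $\lambda^{j-1}\bar w$.

The search ends with at most $n$ words. At that point $X$ is closed under $\Lambda$, and we know how each $\lambda$ permutes $X$. After checking (C2) and (C3), Lemma 8 gives a covering. Its transitions are known: $a$ sends $\mathcal T[uw\sigma_h]$ to the unique state of $X_{h\cdot a}$ that $\tau_{h\cdot a}$ sends to $\mathcal T[uw\lambda_{h,a}]$.

For a component $\{h\}$ without transitions, put $X_h=\{\mathcal T[h]\}$. The sets $X_h$ are disjoint across components as well, since their rows differ.

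*The transition structure.* Let $\mathcal S$ have the states $\bigcup_hX_h$ and an initial state in $X_\epsilon$. From $p\in X_h$ on $a$, it follows $\mathcal T$ if $h$ and $h\cdot a$ are in the same component. Otherwise it moves to any state of $X_{h\cdot a}$. Then $\mathcal S[x]\in X_{\mathcal H[x]}$ for all $x$, and every cycle of $\mathcal S$ is a cycle of $\mathcal T$.

For each $p\in X_h$ we know a word $y_p$ with $\mathcal T[y_p]=p$ and $\mathcal H[y_p]=h$. Call the set of states on a cycle of $\mathcal S$ a *cycle set*. One membership query tells whether a cycle set is accepting in $\mathcal T$.

We submit $\mathcal S$ with a conjectured condition. Write a counterexample as $xv^\omega$, where $v$ is a cycle of $\mathcal S$ at $p=\mathcal S[x]$. If $\mathcal T$ treats $xv^\omega$ and $y_pv^\omega$ differently, we have a conflict. Otherwise we have a cycle set $Y$ that our condition misclassifies.

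*The acceptance condition.* For a Muller target, start with the empty list and add each such $Y$. Only accepting sets of the target are added, so their number bounds the number of rounds.

For a Rabin target, encode $Y$ by the assignment in which $z_p$ is true exactly when $p\notin Y$. Then $Y$ is accepting if and only if the assignment falsifies one of the clauses $\bigwedge_{b\in B}z_b\to z_f$, where $(B,F)$ is a pair restricted to the states of $\mathcal S$ and $f\in F$. Conversely, every Horn clause defines a Rabin pair. A clause without a positive literal has all states as its $F$.

We can query only cycle sets. So we run one copy of the learner of Fact 16 for each state $p$, all with this target formula, and conjecture the union of their pairs.

- A wrongly accepted $Y$ is a counterexample for some copy, and we give it to that copy.
- A wrongly rejected $Y$ is a counterexample for every copy, and we give it to the copy of some $p\in Y$.

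By Fact 16, the copy of $p$ queries only unions of cycle sets containing $p$. These are cycle sets, so its queries can be answered. Each copy receives polynomially many counterexamples. Hence in polynomial time we reach a conflict or a correct hypothesis. Streett targets are handled by complementation. □

## 8 Conclusions and future work

The loop index determines a strongly connected automaton up to a covering. For Moore machines and limit-average automata the covering is irrelevant, and this allows exact learning of recurrent targets from experiments alone. For Rabin, Streett and Muller automata the covering can encode an NP-hard problem, and the loop length is enough to expose it.

Theorem 15 concerns deterministic hypotheses with a bounded number of states. We have not settled whether the three original queries suffice for Rabin targets when hypotheses may be nondeterministic. The same question remains for Muller targets when the number of states may be polynomial in the length of the target's list of accepting sets. It would also be useful to know whether Theorem 11 holds for systems that cannot be restarted between queries.
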